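# Passive tomography of adversarial errors in general acyclic networks: A differential equation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive network tomography asks what a receiver can learn about the inside of a network from its own traffic. Yao, Jaggi and Chen locate $z$ adversarial link errors in polynomial time when every node has out-degree at least $2z$. In a network of bounded degree, this allows only a bounded number of errors. We replace the degree requirement by a cut condition. We give an explicit distributed linear code for acyclic networks with at most $m$ edges, using packets of at least $120m^6$ symbols. Suppose the receiver knows the topology, and that for every nonempty set of honest nodes the number of links leaving it exceeds its message rate plus twice the number of bad links touching it. (A link is bad if it is corrupted or has an adversarial end.) Then from one generation the receiver recovers, in deterministic polynomial time, every packet sent or received by every honest node. It thereby locates corrupted links between honest nodes exactly, and traces disruption by adversarial nodes to a node or to the two ends of a link. On constant-degree layered expanders this covers a number of adversaries linear in the min-cut, provided they are not concentrated around any honest node. No linear code gives this guarantee with a factor below two. With factor one, and without knowing the topology, the receiver still confines each such packet to a space of dimension below $4m^2$.

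## I. Introduction

In a network that uses linear coding, an error on a link reaches the receiver through a linear map that depends on the link. Yao, Jaggi and Chen [1] use these maps as fingerprints. Random errors expose their fingerprints and are easy to locate. An adversary can blend its fingerprints, and under random linear network coding (RLNC) separating them is as hard as decoding a random linear code [1].

Network Reed-Solomon coding (NRSC) [1] avoids this difficulty by having every node preserve $2z$ Reed-Solomon checks. Each node must therefore have enough outgoing capacity to describe all the errors in the network. A node of out-degree four limits the whole network to two errors, however large the min-cut is. The scheme also cannot handle a node that corrupts all its outgoing links, and locating adversarial nodes is the first open problem of [1].

Our starting point is that a code can force the packets inside the network to satisfy the same differential equations as the packets that arrive at the receiver.

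**Toy example for recovering a hidden packet:** Node $u$ gets a packet $x_0$ and sends packets $x_1,x_2$ to the receiver. View each packet, of $\ell$ symbols, as a rational function with a single pole of order at most $\ell$. Let $u$ choose $x_1,x_2$ so that $\rho=x_0-x_1-x_2$ has zeros of order $\ell$ at two fixed points. The receiver finds a differential operator $L$ with $Lx_1=Lx_2=0$, whose order and coefficient degrees are small compared with $\ell$. Then $Lx_0=L\rho$ has about $2\ell$ zeros but only about $\ell$ poles, so $Lx_0=0$. The receiver has obtained an equation for $x_0$ without knowing which points $u$ used. □

This suggests two questions:

- How far into a general network does such an equation remain valid when an adversary injects packets?
- When can the receiver efficiently single out the true packets among its solutions?

### A. Main contributions

We introduce *network multiplicity coding* (NMC). It uses no randomness, and a node needs only public parameters and the IDs on its own edges. For a node set $\mathcal U$, let $\mathrm{Out}(\mathcal U)$ be the links leaving it, $R(\mathcal U)$ the number of message packets originating in it, and $\mathcal B(\mathcal U)$ the bad links touching it. All results concern acyclic networks with at most $m$ edges and, except for the converse, packets of length at least $120m^6$.

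- *Unknown topology.* Suppose $|\mathrm{Out}(\mathcal U)|>R(\mathcal U)+|\mathcal B(\mathcal U)|$ for all nonempty honest sets $\mathcal U$. Then the receiver confines each packet of each honest node to a space of dimension below $4m^2$ (Theorem 3).

- *Known topology.* Suppose $|\mathrm{Out}(\mathcal U)|>R(\mathcal U)+2|\mathcal B(\mathcal U)|$ for all such sets. Then the receiver recovers all these packets exactly (Theorem 6). This is our main result. Under this condition it answers the question of [1] on adversarial nodes (Corollary 9). It allows linearly many well-spread adversaries at constant degree (Corollary 10).

- *Poorly connected networks.* Suppose the topology is known, all nodes are honest, and at most $z$ links are corrupted. The packets of a node can be recovered if $|\mathrm{Out}(\mathcal U)|>R(\mathcal U)+2z$ for the sets containing that node, with no condition on other sets (Theorem 11).

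- *Converse.* For linear codes, the factors one and two above cannot be lowered (Theorem 12).

**Table I.** Exact end-to-end localization of adversarial errors.

| Scheme | Sufficient condition | Adversarial nodes | Time | Topology needed |
|---|---|---|---|---|
| RLNC [1], [2] | all out-degrees $\ge 2z$ | no | exponential in $z$ | yes |
| NRSC [1] | all out-degrees $\ge 2z$ | no | polynomial | no |
| NMC | cut condition | yes | polynomial | yes |

NRSC remains preferable where it applies. It has short packets, needs no topology, and works at out-degree $2z$, whereas our strict inequality asks for $2z+1$ against arbitrary sets of $z$ errors.

### B. Related work

1. *End-to-end localization:* Ho et al. [2] locate failures under RLNC by exhaustive search. To our knowledge, NRSC is the only earlier end-to-end scheme that locates adversarial errors in time polynomial in their number.

2. *Localization with help from internal nodes:* The schemes of [3], [4] identify adversarial nodes from information supplied by internal nodes. Under our cut condition, the receiver computes the packets of all honest nodes by itself.

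3. *Network error correction:* The codes of [5], [6] recover the message at the optimal rate $C-2z$, where $C$ is the min-cut. They do not aim to locate errors.

4. *Algebraic tools:* Decoding by interpolating a differential equation comes from list decoding of multiplicity codes [7], [8]. Lemma 2 adapts the Wronskian argument of Guruswami and Kopparty [9]. Chatterjee et al. [10] used that argument to test Hall's condition in a bipartite graph. The version of their test by Kopparty and Saraf [11] is the construction closest to NMC, but neither work treats errors. We also use the noncommutative rank algorithm of [12], viewed as submodular minimization as in [13]. The new steps here are the propagation of an equation upstream through a network and the pruning procedure of Section V.

### C. Organization of the paper

Section II gives the model and Section III the code. Part I (Section IV) treats unknown topology. Part II (Sections V and VI) treats known topology and ends with the converse. The Appendix applies the main theorem to codes on arbitrary Tanner graphs.

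## II. Problem Formulation and Preliminaries

### A. Notational convention

Vector spaces are over $\mathbb F_q$, and $\langle p\rangle$ is the span of $p$. We write $(a)_+=\max(a,0)$. The degree of a rational function in $X$ is the degree of its numerator minus that of its denominator. Polynomial time means deterministic time polynomial in $m$, the packet length $\ell$, and $\log q$.

### B. Network setting

The network is a directed acyclic multigraph. The receiver $r$ has no outgoing edges, and $\mathcal V$ is the set of all other nodes. There are at most $m$ edges, each carrying one packet. They are of three kinds:

- A *link* has a tail and a head.
- An *input* has only a head, which lies in $\mathcal V$. It carries an arbitrary message packet. Any node may have inputs.
- An *exit* has only a tail. It models a known erasure, or a link to a node that cannot reach $r$.

Each $v\in\mathcal V$ has $d_v\ge1$ outgoing edges. For $\mathcal U\subseteq\mathcal V$, the set $\mathrm{Out}(\mathcal U)$ consists of the links with tail in $\mathcal U$ and head outside it. The number of inputs of nodes in $\mathcal U$ is $R(\mathcal U)$. For a link set $\mathcal B$, we write $\mathcal B(\mathcal U)$ for its links with at least one end in $\mathcal U$.

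### C. Network error model and tomography goal

The tail of an edge $e$ sends $x_e^-$, and its head receives $x_e^+$. A link is *corrupted* if these differ. A node is *honest* if it follows the code; an *adversarial* node may send any packets. The adversary is computationally unbounded and knows the messages, the network and all algorithms.

The *log* of a node is the list of packets it received and sent. The goal of $r$ is to compute the logs of honest nodes from its own packets. These logs give the nodes' messages, and the location and value of every error between them.

### D. Clear sets

Let $\mathcal H\subseteq\mathcal V$ be any set of honest nodes. Call a link *bad* if it is corrupted or has an end outside $\mathcal H\cup\{r\}$, and *good* otherwise. Let $\mathcal B$ be the set of bad links. For $j\in\{1,2\}$, call $\mathcal H$ *$j$-clear* if
$$|\mathrm{Out}(\mathcal U)|>R(\mathcal U)+j|\mathcal B(\mathcal U)|\qquad\text{for all nonempty }\mathcal U\subseteq\mathcal H .$$
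The receiver is never told $\mathcal H$.

Define the *margin* $\mu_{\mathcal H}(\mathcal U)=|\mathrm{Out}(\mathcal U)|-R(\mathcal U)-|\mathcal B(\mathcal U)|$. Bad links leaving $\mathcal U$ cancel, so
$$\mu_{\mathcal H}(\mathcal U)=\#\{\text{good links leaving }\mathcal U\}-R(\mathcal U)-\#\{\text{bad links with head in }\mathcal U\}.\tag{1}$$

For a good link $e$, let $c_{\mathcal U}(e)$ be $1$ if both ends are in $\mathcal U$, and $0$ otherwise. For any other edge, let $c_{\mathcal U}(e)$ be its number of ends in $\mathcal U$. Comparing with (1) edge by edge gives
$$\mu_{\mathcal H}(\mathcal U)=\sum_{v\in\mathcal U}d_v-\sum_e c_{\mathcal U}(e).\tag{2}$$

### E. Minimization over subspaces

For a linear space $\mathfrak M$ of matrices and a subspace $W$, let $\mathfrak M(W)$ be the span of all $Mw$ with $M\in\mathfrak M$ and $w\in W$. Over any finite field, given a basis of $\mathfrak M$, a subspace maximizing $\dim W-\dim\mathfrak M(W)$ can be found in deterministic polynomial time [12, Theorem 1.5, Remark 1.6, Corollary 1.7]. That result concerns square matrices; rectangular ones can be padded with zeros.

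**Lemma 1.** *Given spaces $A_v$, positive integers $w_v$ in unary, spaces $T_j\subseteq E_j$ and linear maps $M_{j,v}:A_v\to E_j$, one can find in deterministic polynomial time subspaces $A'_v\subseteq A_v$ minimizing*
$$\sum_j\dim\Big(T_j+\sum_vM_{j,v}A'_v\Big)-\sum_vw_v\dim A'_v .$$

**Proof:** Passing to $E_j/T_j$, assume $T_j=0$. Let $\mathfrak M$ be spanned by the maps $\bigoplus_vA_v^{w_v}\to\bigoplus_jE_j$ that apply one $M_{j,v}$ to one copy of $A_v$. Given $W$, let $A'_v$ be the sum of its projections on the copies of $A_v$. Then $\mathfrak M(W)=\bigoplus_j\sum_vM_{j,v}A'_v$ and $\dim W\le\sum_vw_v\dim A'_v$. Equality holds for $W=\bigoplus_v(A'_v)^{w_v}$. A maximizing $W$ therefore gives a minimizing family. □

## III. Network Multiplicity Coding (NMC)

### A. Code construction

Fix $\ell\ge120m^6$ and a prime $q>2m\ell$. Set
$$t=4m^2,\qquad \delta=\lfloor \ell/(2m)\rfloor .$$
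Each edge has two labels $a_e,b_e\in\mathbb F_q$, and all labels are distinct. Any such assignment works. For instance, with $q$ large enough, apply a public injection to the IDs of the ends of $e$ and its index among parallel edges.

A packet $(y_1,\dots,y_\ell)$ on $e$ is identified with $\sum_{j=1}^{\ell}y_j(X-a_e)^{-j}$. Let $P_e$ be the space of these functions. Write $\mathrm{pp}_e f$ for the principal part of $f$ at $a_e$.

*Network encoders:* The *residual* of node $v$ is
$$\rho_v=\sum_{e\text{ into }v}x_e^+-\sum_{e\text{ out of }v}x_e^- .$$
Its principal parts give the log of $v$. Let $\Lambda_v$ be the space of functions in $\bigoplus_{e\text{ at }v}P_e$ that vanish to order at least $\ell$ at $b_e$ for every outgoing edge $e$ of $v$. An honest node chooses its outgoing packets so that $\rho_v\in\Lambda_v$. Sources follow the same rule.

This choice exists and is unique. Put $Q_v=\prod(X-a_e)^\ell$, where products run over the outgoing edges. The possible sums of outgoing packets are exactly the functions $g/Q_v$ with $\deg g<\ell d_v$. The rule says
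$$g\equiv Q_v\sum_{e\text{ into }v}x_e^+\pmod{\textstyle\prod(X-b_e)^\ell}.$$
This determines $g$ as a linear function of the incoming packets.

### B. Zeros and poles

The next lemma is the only source of algebraic independence that we use.

**Lemma 2.** *Let $W$ be a space of rational functions whose finite poles are among the $a_e$ and have order at most $\ell+t$. Put*
$$h=\sum_e\dim\mathrm{pp}_eW,\qquad n_e=\dim\{f\in W:\operatorname{ord}_{b_e}f\ge\ell-t\}.$$
*Suppose $h\le5m^3$ and that either (a) $\dim W\le m$ and all elements have degree at most $\delta$, or (b) all elements have negative degree. Then $\sum_en_e\le h$.*

**Proof:** Assume $k=\dim W\ge1$. In case (b), each element is the sum of its principal parts, so $k\le h$.

Let $\Delta=\det(f_j^{(i-1)})_{i,j\le k}$ be the Wronskian of a basis. Multiplying the basis by $Q=\prod_e(X-a_e)^{\ell+t}$ multiplies $\Delta$ by $Q^k$ and gives polynomials of degree at most $m(\ell+t)+\delta<q$. Independent polynomials of degree below the characteristic have nonzero Wronskian [11, Lemma 2.1]. Hence $\Delta\ne0$.

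A change of basis only rescales $\Delta$. At $b_e$, choose a basis with $n_e$ elements vanishing to order at least $\ell-t$. This shows that $\Delta$ vanishes there to order at least $n_e(\ell-t-k)$. At $a_e$, choose a basis in which only $\dim\mathrm{pp}_eW$ elements have a pole. Each contributes at most $\ell+t+k$ to the pole order of $\Delta$. Therefore
$$(\ell-t-k)\sum_en_e-(\ell+t+k)h\le\deg\Delta .$$
If $\sum_en_e\ge h+1$, then $\ell\le(t+k)(2h+1)+\deg\Delta$. In case (a), $\deg\Delta\le k\delta$, and the right side is at most $55m^5+\ell/2$. In case (b), it is at most $99m^6$. Both contradict $\ell\ge120m^6$. □

**Part I: Tomography without Knowledge of the Topology**

## IV. Confining the Internal Packets

The receiver looks for a single differential equation satisfied by all its packets.

**Assumptions and justifications:**

1. The receiver knows the public parameters and the labels of its own links. No probe or header is used.
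2. The guarantee concerns 1-clear sets. Theorem 12 shows that the inequality defining them is sharp up to the case of equality.

**ALGORITHM I, FIND-EQUATION.** The *input* is the packets received by $r$. The *output* is a differential operator $L$.

- Step A: Find a nonzero $L=\sum_{i=0}^{t-1}g_i(X)\,(d/dX)^i$, with polynomials $g_i$ of degree at most $\delta$, such that $Lx_e^+=0$ on every link into $r$.
- Step B: Divide the $g_i$ by their greatest common divisor, and output $L$.

For any actual or conceivable edge $e$, linear algebra then gives the space
$$K_e=\{x\in P_e: Lx\text{ is a polynomial}\}.$$

**Theorem 3.** *FIND-EQUATION runs in polynomial time, and $\dim K_e<4m^2$ for every $e$. If $\mathcal H$ is 1-clear, every packet that a node of $\mathcal H$ sends or receives on an edge $e$ lies in $K_e$.*

We first prove the dimension bound.

**Lemma 4.** *For every $e$, $\dim K_e<t$.*

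**Proof:** Let $\nu=\min_i(\operatorname{ord}_{a_e}g_i-i)$. By Step B, some $g_i(a_e)\ne0$, so $\nu\le0$. Let $c_i$ be the coefficient of $(X-a_e)^{\nu+i}$ in $g_i$. Then
$$\chi(y)=\sum_ic_i\,y(y-1)\cdots(y-i+1)$$
is a nonzero polynomial of degree below $t$.

Suppose $x\in K_e$ has most singular term $c(X-a_e)^{-j}$, with $c\neq0$. The coefficient of $(X-a_e)^{\nu-j}$ in $Lx$ is $c\chi(-j)$. Since $\nu-j<0$, we have $\chi(-j)=0$. As $1\le j\le\ell<q$, fewer than $t$ pole orders occur in $K_e$. A basis in echelon form has distinct pole orders, which proves the bound. □

**Proof of Theorem 3:** For $x\in P_e$, the function $Lx$ is a combination of the powers $(X-a_e)^j$ with $-\ell-t<j<\delta$. Step A thus imposes at most $m(\ell+t+\delta)\le2m\ell$ homogeneous linear conditions on $t(\delta+1)>2m\ell$ unknowns. It has a solution, and Step B preserves the conditions.

Let $\mathcal U$ be the set of nodes in $\mathcal H$ whose log contains a packet $x$ for which $Lx$ is not a polynomial. Suppose $\mathcal U\neq\emptyset$, and let $W$ be spanned by the functions $L\rho_v$, $v\in\mathcal U$.

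If $x$ is the packet of $v$ on $e$, then $\mathrm{pp}_eL\rho_v=\pm\mathrm{pp}_eLx$. Hence $L\rho_v\ne0$ for $v\in\mathcal U$. Since $v$ is honest, $L\rho_v$ vanishes to order at least $\ell-t$ at $b_e$ for each outgoing $e$. So $\sum_en_e\ge\sum_{v\in\mathcal U}d_v$.

Next, $\dim\mathrm{pp}_eW\le c_{\mathcal U}(e)$. Indeed, only ends of $e$ in $\mathcal U$ contribute to $\mathrm{pp}_eW$, and each contributes at most one dimension. On a good link, both ends hold the same packet $x$. If one of these ends is outside $\mathcal U$, it is $r$ or a node of $\mathcal H\setminus\mathcal U$, and then $Lx$ is a polynomial.

Now $\dim W\le|\mathcal U|\le m$ and $h\le2m$. Lemma 2(a) and (2) give $\mu_{\mathcal H}(\mathcal U)\le0$, contradicting 1-clearness. □

**Remark:** The proof works with all of $\mathcal U$ at once. No single node has to carry enough checks for all the errors, which is why no degree assumption appears.

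**Part II: Exact Tomography with Known Topology**

## V. Locating Adversarial Links and Nodes

The spaces $K_e$ still contain exponentially many candidates. We keep an affine space of candidate logs at each node and shrink these spaces together.

### A. States and their cost

An extra coordinate represents affine spaces as linear ones. For $v\in\mathcal V$, let
$$S_v=\mathbb F_q\times\Big(\Lambda_v\cap\bigoplus_{e\text{ at }v}K_e\Big).$$
The true log of an honest node, or of $r$, is represented by $p_v=(1,\rho_v)$. Define $\pi_{v,e}(\tau,\rho)=(\tau,\pm\mathrm{pp}_e\rho)$, with sign $+$ when $v$ is the head of $e$ and $-$ when it is the tail. Thus $\pi_{v,e}p_v=(1,x)$, where $x$ is the packet of $v$ on $e$.

A *family* $A$ consists of subspaces $A_v\subseteq\mathbb F_q\times\Lambda_v$ for $v\in\mathcal V$, with $A_r=\langle p_r\rangle$ always. It is a *state* if $A_v\subseteq S_v$ for all $v\in\mathcal V$. Its cost is
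$$\Phi(A)=\sum_e\dim\Big(\sum_{v\text{ an end of }e}\pi_{v,e}A_v\Big)-\sum_{v\in\mathcal V}d_v\dim A_v .$$

**Lemma 5.**

1. *Let $\mathcal H$ be a set of honest nodes, $A$ a family, and $\mathcal U=\{v\in\mathcal H:p_v\notin A_v\}$. Adding $\langle p_v\rangle$ to $A_v$ for all $v\in\mathcal U$ lowers $\Phi$ by at least $\mu_{\mathcal H}(\mathcal U)$.*
2. *Let $D_v\subseteq\Lambda_v$ be subspaces, and $h_e=\dim\sum_v\mathrm{pp}_eD_v$. If $\sum_eh_e\le5m^3$, then $\sum_vd_v\dim D_v\le\sum_eh_e$.*

**Proof:**

1. The term of edge $e$ grows by at most $c_{\mathcal U}(e)$. On a good link both ends add the same vector, and it is already present if one end lies outside $\mathcal U$. The subtracted sum grows by $\sum_{v\in\mathcal U}d_v$. Apply (2).
2. Apply Lemma 2(b) to $W=\sum_vD_v$. An edge with tail $v$ has $n_e\ge\dim D_v$. □

### B. Recovering the logs

**Assumptions and justifications:**

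1. The receiver knows the topology, including the inputs and exits. Knowledge of the topology is also assumed for localization under RLNC in [1], [2]. The receiver need not know the messages or the number of errors.
2. The guarantee concerns 2-clear sets. The factor two is justified by Theorem 12.

The algorithm adds to $\Phi$ a penalty on each link. The end with more candidates pays for those that the other end does not support.

**ALGORITHM II, RECOVER-LOGS.** The *inputs* are the topology and the packets of $r$. The *output* is, for each node, a log or the word "unresolved".

- Step A: Run FIND-EQUATION and set $A_v=S_v$ for all $v\in\mathcal V$.
- Step B: For each link $e$, let $o(e)$ be an end $v$ maximizing $\dim\pi_{v,e}A_v$. Let $T_e=\pi_{u,e}A_u$, where $u$ is the other end.
- Step C: With $o(e)$ and $T_e$ fixed, use Lemma 1 to minimize
$$\Psi(A')=\Phi(A')+\sum_{\text{links }e}\dim\big(T_e+\pi_{o(e),e}A'_{o(e)}\big)$$
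over families with $A'_v\subseteq A_v$. If the minimizer has $\Psi(A')<\Psi(A)$, replace $A$ by $A'$ and go to Step B.
- Step D: If $A_v=\langle(1,\rho)\rangle$ for some $\rho$, output the log with residual $\rho$. Otherwise declare $v$ unresolved.

**Theorem 6.** *Given the topology, RECOVER-LOGS runs in polynomial time. If $\mathcal H$ is 2-clear, it outputs the true log of every node of $\mathcal H$.*

The proof rests on two lemmas about one pass through Steps B and C. In both, $\mathcal H$ is 2-clear, and $A$ is a state with $p_v\in A_v$ for all $v\in\mathcal H$. The first lemma shows that true logs survive.

**Lemma 7.** *Every minimizer $A'$ in Step C has $p_v\in A'_v$ for all $v\in\mathcal H$.*

**Proof:** Suppose $\mathcal U=\{v\in\mathcal H:p_v\notin A'_v\}$ is nonempty. Add $\langle p_v\rangle$ to $A'_v$ for $v\in\mathcal U$. The result is still contained in $A$, and $\Phi$ falls by at least $\mu_{\mathcal H}(\mathcal U)$ by Lemma 5.

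The penalty of a good link is unchanged, since $T_e$ contains the vector $(1,x)$ of its packet. The penalty of a bad link grows by at most one, and only if it touches $\mathcal U$. So $\Psi$ falls by at least $\mu_{\mathcal H}(\mathcal U)-|\mathcal B(\mathcal U)|>0$, a contradiction. □

The second lemma shows that the algorithm continues while any ambiguity remains in $\mathcal H$.

**Lemma 8.** *If $\dim A_v>1$ for some $v\in\mathcal H$, then $A$ does not minimize $\Psi$.*

**Proof:** Let $A^*_v=\langle p_v\rangle$ for $v\in\mathcal H$, and $A^*_v=A_v$ otherwise. We show that $\Psi(A^*)<\Psi(A)$.

For $v\in\mathcal H$, let $D_v=\{\rho:(0,\rho)\in A_v\}$. For all other nodes, including $r$, let $D_v=0$. Put $k_v=\dim D_v$, so that $\dim A_v=k_v+1$ on $\mathcal H$. Put $h_e=\dim\sum_v\mathrm{pp}_eD_v$. Since $h_e\le\dim K_e<t$, Lemma 5 gives
$$\sum_vd_vk_v\le\sum_eh_e.\tag{3}$$

On passing from $A$ to $A^*$, let the term of $e$ in $\Phi$ fall by $\alpha_e\ge0$ and its penalty by $\beta_e\ge0$. For inputs and exits, $\beta_e=0$. Set
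$$\gamma_e=\alpha_e+\beta_e-2h_e+k_{\mathrm{tail}(e)},$$
where the last term is zero for an input. By (3),
$$\Psi(A)-\Psi(A^*)=\sum_e(\alpha_e+\beta_e)-\sum_vd_vk_v\ \ge\ \sum_e\gamma_e.\tag{4}$$
We bound $\gamma_e$ in five cases.

1. *An exit from $u$.* Here $\alpha_e=h_e\le k_u$, so $\gamma_e\ge0$.

2. *An input to $v$.* Here $\alpha_e=h_e\le k_v$, so $\gamma_e\ge-k_v$.

3. *A good link from $u$ to $v$.* At $A$, both its term in $\Phi$ and its penalty equal $1+h_e$. At $A^*$, they equal $1$ and $\dim T_e$. Step B ensures $\dim T_e\le1+\min(k_u,k_v)$. Hence $\alpha_e=h_e$ and $\beta_e\ge h_e-\min(k_u,k_v)$, so
$$\gamma_e\ge(k_u-k_v)_+.$$

4. *A bad link from $u$ to $v$ with both ends in $\mathcal H\cup\{r\}$.* At $A$, both quantities are at least $1+h_e$. At $A^*$, they are at most $2$ and $1+\dim T_e\le2+\min(k_u,k_v)$. Hence $\gamma_e\ge(k_u-k_v)_+-2$. If $k_u=k_v=0$, then $h_e=0$ and $\gamma_e\ge0$. In either event,
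$$\gamma_e\ge(k_u-k_v)_+-2\max(k_u,k_v).\tag{5}$$

5. *A link from $u$ to $v$ with an end outside $\mathcal H\cup\{r\}$.* One of $D_u,D_v$ is zero, so $h_e\le\max(k_u,k_v)$. Since $\gamma_e\ge k_u-2h_e$, (5) holds again.

Let $\mathcal U_j=\{v:k_v\ge j\}\subseteq\mathcal H$ for $j\ge1$. A link from $u$ to $v$ leaves exactly $(k_u-k_v)_+$ of these sets and touches exactly $\max(k_u,k_v)$ of them. An input to $v$ enters $k_v$ of them. Summing the five bounds gives
$$\sum_e\gamma_e\ge\sum_{j\ge1}\Big(|\mathrm{Out}(\mathcal U_j)|-R(\mathcal U_j)-2|\mathcal B(\mathcal U_j)|\Big).$$
The right side is positive because $\mathcal H$ is 2-clear and $\mathcal U_1\neq\emptyset$. Now apply (4). □

**Proof of Theorem 6:** Initially $\sum_{v\in\mathcal V}\dim A_v\le m+2mt$, and each return to Step B lowers this sum. The running time is therefore polynomial.

A 2-clear set is 1-clear, so Theorem 3 gives $p_v\in S_v$ for all $v\in\mathcal H$. By Lemma 7, $p_v\in A_v$ throughout. At termination $A$ minimizes $\Psi$, so Lemma 8 gives $A_v=\langle p_v\rangle$ for all $v\in\mathcal H$. □

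### C. From logs to locations

Regard $r$ as resolved. Call a link *disputed* if both ends are resolved and their output logs disagree on it.

**Corollary 9.** *Suppose the topology is known and the set of all honest nodes is 2-clear.*

1. *Every unresolved node is adversarial.*
2. *A link with no adversarial end is disputed if and only if it is corrupted, and its error value is recovered.*
3. *Let $\mathcal F$ be a connected component of the adversarial nodes, ignoring directions. Suppose $\mathcal F$ has no unresolved node and touches no disputed link. Then its neighbors received from $\mathcal F$ exactly what the code prescribes, given what they sent into $\mathcal F$ and some choice of the messages of $\mathcal F$.*

**Proof:** The first two claims follow from Theorem 6. For the third, the logs output on $\mathcal F$ obey the code, since their residuals lie in the spaces $\Lambda_v$. They agree with one another and with the true logs of the neighbors of $\mathcal F$. □

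**Remark:** Thus every group of adversarial nodes that disrupts the traffic has a member that is named outright or lies on a disputed link. The remaining ambiguity is the one observed in [1]. A node that sends a wrong packet cannot be told apart from a neighbor that acts as though it had received that packet.

### D. Networks of constant degree

Take any number of layers of $w$ nodes each. Join consecutive layers by $d$-regular bipartite graphs with second singular value at most $d/4$. These exist for a constant $d$ and arbitrarily large $w$ [14]. Join a source to each node of the first layer, and each node of the last layer to $r$, by $d$ parallel links. The min-cut is $C=dw$. Give the source at most $C/2$ inputs.

**Corollary 10.** *In this network, the honest nodes form a 2-clear set if there are at most $C/8$ bad links and each honest layer node touches fewer than $d/4$ of them.*

**Proof:** Let a nonempty honest set $\mathcal U$ have $u_i$ nodes in layer $i$. First suppose that it omits the source and that all $u_i\le w/4$. By the expander mixing lemma [14], the number of its internal links between layers $i$ and $i+1$ is at most
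$$\frac{d\,u_iu_{i+1}}{w}+\frac d4\sqrt{u_iu_{i+1}}\le\frac d4(u_i+u_{i+1}).$$
Hence $|\mathrm{Out}(\mathcal U)|\ge d|\mathcal U|/2>2|\mathcal B(\mathcal U)|$.

For the other cases, split the links into $C$ link-disjoint paths from the source to $r$. If $\mathcal U$ contains the source, then $|\mathrm{Out}(\mathcal U)|\ge C>C/2+2|\mathcal B|$. Otherwise some $u_i>w/4$, so $\mathcal U$ meets more than $C/4$ of the paths. Then $|\mathrm{Out}(\mathcal U)|>C/4\ge2|\mathcal B|$. □

Subject to the local condition, this allows $C/8$ corrupted links or $w/16$ adversarial layer nodes. The guarantee of NRSC on the same network stops at $d/2$ corrupted links.

## VI. Worst-Case Error Sets and the Converse

### A. Recovering one node

Theorem 6 counts links to a poorly connected honest node as bad if that node must be left out of $\mathcal H$. When the number of errors is bounded in advance, this loss can be avoided.

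**Theorem 11.** *Suppose all nodes are honest, at most $z$ links are corrupted, and the receiver knows $z$ and the topology. Let $v\in\mathcal V$ satisfy $|\mathrm{Out}(\mathcal U)|>R(\mathcal U)+2z$ for every $\mathcal U\subseteq\mathcal V$ containing $v$. Then the log of $v$ can be recovered in polynomial time.*

**Proof:** Use Lemma 1 to find a state $A$ minimizing $2\Phi(A)+(2z+1)\dim A_v$. We show that $A_v=\langle p_v\rangle$.

First we show $p_v\in A_v$. Let $\mathcal U_0$ be a largest minimizer of $\mu_{\mathcal V}$ over all subsets of $\mathcal V$, and put $\mathcal H=\mathcal V\setminus\mathcal U_0$. For $\mathcal U\subseteq\mathcal H$, (1) gives
$$\mu_{\mathcal H}(\mathcal U)=\mu_{\mathcal V}(\mathcal U\cup\mathcal U_0)-\mu_{\mathcal V}(\mathcal U_0).$$
This is positive for nonempty $\mathcal U$, so $\mathcal H$ is 1-clear. Also $\mu_{\mathcal V}(\mathcal U_0)\le\mu_{\mathcal V}(\emptyset)=0$, whereas $\mu_{\mathcal V}\ge z+1$ on sets containing $v$. Hence $v\in\mathcal H$, and $\mu_{\mathcal H}(\mathcal U)\ge z+1$ whenever $v\in\mathcal U\subseteq\mathcal H$.

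If $p_v\notin A_v$, add all missing $p_u$ with $u\in\mathcal H$. The result is a state by Theorem 3. By Lemma 5, the objective falls by at least $2(z+1)-(2z+1)=1$, a contradiction.

Next we show $A_v\subseteq\langle p_v\rangle$. Let $A^0$ be the family $(\langle p_u\rangle)_u$. Taking sums and intersections node by node, the dimension formula for subspaces gives
$$\Phi(A+A^0)+\Phi(A\cap A^0)\le\Phi(A)+\Phi(A^0).$$
Let $D_u=\{\rho:(0,\rho)\in A_u+A^0_u\}$, and define $h_e$ as in Lemma 5. Then $h_e\le\dim K_e+2\le t+1$, so that lemma applies. The term of $e$ is at least $1+h_e$ in $\Phi(A+A^0)$. In $\Phi(A^0)$, it is $2$ if $e$ is corrupted and $1$ otherwise. Therefore
$$\Phi(A+A^0)-\Phi(A^0)\ge\sum_eh_e-z-\sum_ud_u\dim D_u\ge-z.$$
It follows that $\Phi(A\cap A^0)\le\Phi(A)+z$. If $A_v\not\subseteq\langle p_v\rangle$, the state $A\cap A^0$ has smaller dimension at $v$. Its objective is then smaller by at least $(2z+1)-2z=1$, a contradiction. □

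**Remark:** This also bounds the throughput cost of NMC. Suppose a single source has min-cut at least $C>2z$ to each of several receivers. Split every link into $N$ parallel links, increase $m$ accordingly, and give the source $N(C-2z)-1$ inputs. By Theorem 11, each receiver decodes at rate $C-2z-1/N$ when $z$ of the original links are corrupted.

### B. Sharpness of the cut conditions

Here a linear code is any code, with any packet length $\ell$, in which each node sends linear functions of what it receives. All nodes are honest.

**Theorem 12.** *Let $\mathcal Z$ be a set of links and $\mathcal U\subseteq\mathcal V$.*

1. *Suppose $|\mathrm{Out}(\mathcal U)|<R(\mathcal U)+|\mathcal Z(\mathcal U)|$. For every linear code, consider the executions with errors only on $\mathcal Z$ in which $r$ receives zeros. Their logs on $\mathcal U$ span a space of dimension at least $\ell$.*

2. *Suppose $|\mathrm{Out}(\mathcal U)|<R(\mathcal U)+2|\mathcal Z(\mathcal U)|$. Add a node with no incoming edges. For each $e\in\mathcal Z(\mathcal U)$, add a link from that node to an end of $e$ in $\mathcal U$, and let $\mathcal Z'$ be the set of new links. For every linear code on the enlarged network, there are two executions that agree at $r$ but differ in a log on $\mathcal U$. One has errors only on $\mathcal Z$, and the other only on $\mathcal Z'$.*

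**Proof:** For part 2, run $\mathcal U$ in isolation, with zeros sent on all links entering it. Consider the linear map from its messages $y$, the errors $\zeta$ on $\mathcal Z(\mathcal U)$ and the errors $\zeta'$ on $\mathcal Z'$ to the packets received on $\mathrm{Out}(\mathcal U)$. Its kernel has dimension at least $\ell$.

Apply a kernel element in the whole network, with all other messages zero. By induction in topological order, nodes outside $\mathcal U$ receive and send only zeros. The logs on $\mathcal U$ then determine $(y,\zeta,\zeta')$. For a nonzero kernel element, the executions $(y,\zeta,0)$ and $(0,0,-\zeta')$ are as required.

Part 1 follows by the same argument without $\mathcal Z'$. □

In part 1, spaces $K_e$ containing all possible packets must have total dimension at least $\ell/2$. In part 2, every $\mathcal W\subseteq\mathcal V$ keeps its outgoing links and has $|\mathcal Z'(\mathcal W)|\le|\mathcal Z(\mathcal W)|$. A cut condition of our form that admits $\mathcal Z$ therefore also admits $\mathcal Z'$, and no decoder handles both. So the factor two cannot be lowered in general, although particular networks may tolerate more errors.

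## VII. Conclusion and Future Work

With a suitable linear code and polynomially long packets, a receiver that knows an acyclic topology can efficiently reconstruct the traffic of every 2-clear set of nodes. Efficient localization of adversaries is then governed by cuts and does not require large degrees. Three questions remain open.

1. We have not optimized the packet length $120m^6$. Can it depend only on the min-cut and the degrees?
2. Our results do not settle the case of equality in the cut conditions.
3. Only FIND-EQUATION works without the topology. How much of Theorem 6 holds in an unknown network of bounded degree?

## Appendix: Decoding on an Arbitrary Tanner Graph

Theorem 6 also applies to ordinary error-correcting codes. Fix a bipartite graph with variables $\mathcal J$, checks $\mathcal I$ and no isolated variable. Write $N(\mathcal S)$ for the neighborhood of $\mathcal S\subseteq\mathcal J$.

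**Corollary 13.** *There is an explicit $\mathbb F_q$-linear code over the alphabet $\mathbb F_q^\ell$, with $\ell$ and $q$ polynomial in the size of the graph, whose parity-check matrix has $\ell\times\ell$ blocks supported on the graph. One polynomial-time decoder corrects every error whose support $\mathcal Z$ satisfies $|N(\mathcal S)|>2|\mathcal S|$ for all nonempty $\mathcal S\subseteq\mathcal Z$.*

**Proof:** Build a network without inputs. It has a link $w_j\to v_j$ for each variable $j$, a link $v_j\to c_i$ for each edge of the graph, and a link $c_i\to r$ for each check $i$. Under NMC, errors $\zeta_j$ on the links $w_j\to v_j$ give $r$ the packets $\sum_j\Gamma_{ij}\zeta_j$. The matrix $\Gamma_{ij}$ is zero unless $i$ and $j$ are adjacent. Take $\Gamma$ as the parity-check matrix, so that these packets form the syndrome.

Let $\mathcal H$ consist of all nodes in $\mathcal V$ except the $w_j$ with $j\in\mathcal Z$. For nonempty $\mathcal U\subseteq\mathcal H$, put $\mathcal S=\{j\in\mathcal Z:v_j\in\mathcal U\}$. Then $|\mathcal B(\mathcal U)|=|\mathcal S|$. For each $i\in N(\mathcal S)$, either $c_i\to r$ or some link into $c_i$ leaves $\mathcal U$. Thus $|\mathrm{Out}(\mathcal U)|\ge|N(\mathcal S)|>2|\mathcal S|$ when $\mathcal S\ne\emptyset$. When $\mathcal S=\emptyset$, we have $|\mathrm{Out}(\mathcal U)|>0$ because every node reaches $r$.

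So $\mathcal H$ is 2-clear, and the recovered log of $v_j$ gives $\zeta_j$. □

For comparison, the decoder of Sipser and Spielman [15] asks for expansion above three quarters of the variable degree. Corollary 13 asks only for expansion above two, whatever the degree, at the price of a large alphabet and a slower decoder.
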